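\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\W}{\mathcal{W}_n}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathbf{X}_n}

\begin{document}
\title{Marginal homogeneity tests with arbitrary rank statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether the $T$ marginal distributions of a short panel coincide, using an arbitrary function of the pooled ranks of the $T$ cross-sections as the test statistic. Our size results hold uniformly over all such statistics, including those with no limit distribution. We assume i.i.d.\ units, continuous marginals, and a copula density that satisfies an integrability and an irreducibility condition; every nonsingular Gaussian copula qualifies. We show that a smoothed copula bootstrap estimates the null law of the pooled ranks consistently in total variation. When $T=2$, permuting the periods of each unit gives an asymptotically exact test for every rank statistic, without studentization and without exchangeability. When $T\ge3$, we find the worst-case size of this test. We also show that a statistic for which it is always asymptotically exact gains no average power against opposite root-$n$ alternatives of a common shape in serially independent data. Permuting the bootstrap $p$-value removes the difficulty. For every $T$ and every rank statistic, the resulting test is asymptotically exact under marginal homogeneity and exact in finite samples under time exchangeability. For $T=2$ our integrability condition is square integrability, and the exponent two cannot be lowered.

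\begin{description}
\item \textit{Keywords and phrases}: Marginal homogeneity, panel data, rank tests, permutation tests, bootstrap, prepivoting.
\item \textit{JEL classification}: C12, C14, C23.
\end{description}
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a panel $\X=\{X_{i,t}\}$ of $n$ independent and identically distributed (i.i.d.) units, each followed for a fixed number $T\ge2$ of periods. Let $F_t$ be the distribution function of $X_{i,t}$. The hypothesis of \emph{marginal homogeneity} is
\begin{equation}\label{eq:H0}
H_0:~F_1=F_2=\dots=F_T .
\end{equation}
It holds when the process is in a steady state, and it leaves the serial dependence unspecified. This paper shows how to test \eqref{eq:H0} with any statistic computed from the pooled ranks of the $T$ cross-sections.

Our starting point is \citet{BBR}, who study a Cram\'er--von Mises statistic on a fixed finite grid. One of their critical values comes from permuting the periods of each unit. This gives an exact test when the periods are exchangeable. Without exchangeability, they prove that the test is asymptotically exact for $T=2$, give a counterexample for $T=3$, and repair the test by studentizing with an inverse covariance matrix. They leave studentization on a continuum of points open, and mention prepivoting as a possible route (their Remarks 2.1 and 2.2).

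A larger question lies behind this one. Under exchangeability, a researcher may permute any statistic she likes. Without it, validity is usually proved for one statistic at a time, by deriving its limit distribution. Can the free choice of statistic survive when only \eqref{eq:H0} holds? The following examples show what this choice includes.

\begin{example}[Distribution functions]
The Kolmogorov--Smirnov, Cram\'er--von Mises and Anderson--Darling statistics are rank statistics. They may be evaluated on the whole sample, or on a grid of pooled quantiles whose size grows at any rate.
\end{example}

\begin{example}[Local departures]
Runs, exceedance counts, scans over all intervals and higher criticism look for changes in small parts of the distribution. Weak convergence of the empirical process does not determine their null distributions.
\end{example}

\begin{example}[Specification search]
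A researcher may use the pooled ranks to choose a pair of periods, a number of cells or a score function. She may also train a classifier to predict the period from the rank. The outcome is again a rank statistic, provided that the search is repeated in each resample. It is unaffected by increasing transformations of the data, an invariance emphasized in panel settings by \citet{RS}.
\end{example}

We answer the question under Assumptions \ref{ass:iid} and \ref{ass:cop}, which require continuous marginals and a sufficiently integrable, irreducible copula density. Our benchmark is an oracle that knows the copula, and hence the exact null distribution of every rank statistic. There are three main findings.

First, the oracle can be imitated. A smoothed copula bootstrap reproduces its $p$-value asymptotically, for all rank statistics at once and for any marginals (Theorem \ref{thm:boot}). Permuting this $p$-value gives a test that is also exact in finite samples under time exchangeability (Theorem \ref{thm:stud}). This is a single studentization that works for every $T$ and every rank statistic, on the continuum or otherwise.

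Second, the contrast between two and three periods found by \citet{BBR} extends to the whole class of rank statistics. For $T=2$, the plain permutation test is asymptotically exact uniformly over the class. For $T\ge3$, its worst-case size is the power of a Neyman--Pearson test between two explicit Gaussian measures (Theorem \ref{thm:plain}). No choice of rank statistic avoids the problem: exactness at all copulas forces the average power against opposite root-$n$ alternatives of a common shape to equal the level, in serially independent data (Theorem \ref{thm:nogo}).

Third, the bootstrap $p$-value tends to zero along exactly those sequences of alternatives along which the classical $p$-value does with independent samples (Theorem \ref{thm:power}). Detection boundaries known for $T$-sample rank tests therefore carry over to panels.

For their fixed grid, \citet{BBR} need no copula density, so our results do not contain theirs. Some restriction is unavoidable in our setting. For $T=2$ we require a square-integrable density. If it is only in $L^q$ for every $q<2$, the permutation test can have limiting size one along a subsequence, and no method can always imitate the oracle (Theorem \ref{thm:sharp}).

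Tests of \eqref{eq:H0} with particular statistics have been proposed by \citet{QE}, \citet{DG}, \citet{Wy} and \citet{YQZ}, among others. The study of permutation tests without group invariance includes \citet{Ro}, \citet{CR13} and \citet{KP}. Using a bootstrap $p$-value as the statistic is the prepivoting of \citet{Be}, which \citet{CR16} and \citet{CF} apply to permutation tests. These analyses rest on limit distributions for specified classes of statistics. We keep the criterion of \citet{Ho}, that two independent permutations should give asymptotically independent values, and verify it for all rank statistics simultaneously. We are not aware of an earlier validity result of this kind for \eqref{eq:H0}.

On the probabilistic side, the closest work concerns \emph{broken samples}, that is, dependent samples whose matching has been lost. For two samples, \citet{BH} bound the second moment of the likelihood ratio against independence when the density is square integrable and the maximal correlation is below one. \citet{JWX} prove that dependence is consistently detectable otherwise, and derive Gaussian limits for histogram and spectral tests. We need a different property, namely continuity in the copula for any $T$, so that an estimated copula can replace the true one. \citet{HTWW} test marginal homogeneity from two broken samples, and their Theorem 6 is a power barrier of the same form as our Theorem \ref{thm:nogo}. Their tests cannot see the matching, whereas a permutation test uses it to learn the symmetrized copula. This is why no barrier arises here for $T=2$, and why the case $T\ge3$ needs another argument.

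Section \ref{sec:problem} sets up the problem and describes the null law of the pooled ranks. Section \ref{sec:validity} studies critical values, and Section \ref{sec:power} studies power. Section \ref{sec:concl} concludes. All proofs are in the appendix.

\section{The hypothesis testing problem}\label{sec:problem}

Write $[T]=\{1,\dots,T\}$ and $N=nT$. Limits are taken as $n\to\infty$. The number of periods and the copula are fixed, while the marginals may depend on $n$.

\begin{assumption}\label{ass:iid}
The vectors $(X_{i,1},\dots,X_{i,T})$, $i=1,\dots,n$, are i.i.d. Each $F_t$ is continuous, and the vector $U_i$ with entries $U_{i,t}=F_t(X_{i,t})$ has a density $c$ on $[0,1]^T$.
\end{assumption}

For a function $h$ on $[0,1]^T$ and $A\subseteq[T]$, let $h_A$ be its integral over the coordinates outside $A$. Define
\[
\|h\|_*~=\sum_{A\subseteq[T],\,|A|\ge2}\|h_A\|_{L^{|A|/(|A|-1)}} .
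\]

\begin{assumption}\label{ass:cop}
(a) $\|c\|_*<\infty$. (b) If $f_1,\dots,f_T$ are measurable maps from $[0,1]$ to the complex unit circle and $\prod_tf_t(U_{i,t})=1$ a.s., then each $f_t$ is a.e.\ constant.
\end{assumption}

For $T=2$, part (a) says that $c\in L^2$. Part (b) is an irreducibility condition that holds whenever $c>0$ a.e. It plays the role of the nonsingularity assumption in \citet{BBR}, and is a form of the ``no Abelian embedding'' condition of \citet{BKM}. Every nonsingular Gaussian copula satisfies both parts. Indeed, a $k$-variate Gaussian copula density is in $L^{k/(k-1)}$ when the largest eigenvalue of its correlation matrix is below $k$, and $k$ is the trace of that matrix. The assumptions exclude tail dependence, and they exclude a positive probability that $X_{i,1}=X_{i,2}$.

\subsection{Test statistics}

Under Assumption \ref{ass:iid} the $N$ observations are a.s.\ distinct. Sort them, and let $W_j$ be the period of the $j$th smallest. We call $W=(W_1,\dots,W_N)$ the \emph{word} of the panel. It belongs to the set $\W$ of sequences in which each $t\in[T]$ appears $n$ times. A \emph{rank statistic} is any function $S:\W\to\mathbb R$, and $\sup_S$ denotes the supremum over all of them.

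Under $H_0$ the law of $W$ depends only on $c$, and we denote it by $P_{n,c}$. For independent samples it is the uniform law $Q_n=P_{n,1}$.

Let $V$ be uniform on $[0,1]$ and independent of the data. A reference law $R$ on $\W$ gives the $p$-value
\begin{equation}\label{eq:p}
p(R)~=~R\{w:S(w)>S(W)\}+V\,R\{w:S(w)=S(W)\},
\end{equation}
and the test at level $\alpha\in(0,1)$ rejects when $p(R)\le\alpha$. The variable $V$ only breaks ties in $S$. With $\|\cdot\|$ denoting the total variation norm,
\begin{equation}\label{eq:ptv}
\sup_S|p(R)-p(R')|~\le~\|R-R'\| .
\end{equation}
The \emph{oracle} $p$-value is $p^o=p(P_{n,c})$, and it is exactly uniform under $H_0$. Hence any $p$-value $\hat p$ with $\sup_SE|\hat p-p^o|\to0$ is \emph{uniformly asymptotically exact}, meaning that under $H_0$
\begin{equation}\label{eq:uae}
\sup_S\,\sup_{\alpha\in(0,1)}\big|P(\hat p\le\alpha)-\alpha\big|~\to~0 .
\end{equation}

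\subsection{Asymptotic distribution under the null hypothesis}

Since $S$ is arbitrary, we describe the law of the entire word. Let $\Hc$ be the Hilbert space of \emph{contrasts}, that is, of vectors $g=(g_1,\dots,g_T)$ of functions in $L^2[0,1]$ with $\int g_t=0$ for each $t$ and $\sum_tg_t=0$. Define the symmetric operator $\Sigma_c$ on $\Hc$ by
\[
\langle g,\Sigma_cg\rangle~=~\operatorname{var}\Big(\sum_{t=1}^Tg_t(U_{i,t})\Big).
\]
Let $\Gamma_c$ be the law of the centered Gaussian process on $\Hc$ with covariance $\Sigma_c$. Under Assumption \ref{ass:cop} it is equivalent to $\Gamma_1$, as explained in the appendix. Put $\Lambda_c=d\Gamma_c/d\Gamma_1$ and $L_{n,c}=dP_{n,c}/dQ_n$.

\begin{theorem}\label{thm:limit}
Let the copula densities $c$ and $c'$ satisfy Assumption \ref{ass:cop}.
\begin{enumerate}
\item[(a)] The law of $(L_{n,c},L_{n,c'})$ under $Q_n$ converges weakly to the law of $(\Lambda_c,\Lambda_{c'})$ under $\Gamma_1$. In particular, $P_{n,c}$ and $Q_n$ are mutually contiguous, and $\|P_{n,c}-P_{n,c'}\|\to\|\Gamma_c-\Gamma_{c'}\|$.
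\item[(b)] If $c_n$ are copula densities with $\|c_n-c\|_*\to0$, then $\|P_{n,c_n}-P_{n,c}\|\to0$.
\end{enumerate}
\end{theorem}

By part (a), two copulas with the same $\Sigma_c$ asymptotically give the same null distribution to every rank statistic. Part (b) is unusual for a sample of growing size, because it asks for no rate of convergence of $c_n$. A consistent estimate of the copula density will therefore suffice.

\section{Critical values and validity of inference}\label{sec:validity}

\subsection{Bootstrap}

We estimate $c$ by an empirical checkerboard copula (see \citealp{GNR}). Fix integers $K_n$ such that
\begin{equation}\label{eq:K}
K_n\to\infty\qquad\text{and}\qquad K_n^{2T}/n\to0 .
\end{equation}
We have not tried to optimize the second condition. Let $r_{i,t}$ be the rank of $X_{i,t}$ within period $t$. Draw a unit $I$ uniformly at random, draw independent uniform variables $\xi_t,\xi_t'$ on $[0,1]$, and set
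\[
U_t^*~=~\big(\lceil K_n(r_{I,t}-\xi_t)/n\rceil-\xi_t'\big)/K_n,\qquad t\in[T].
\]
Let $\hat c$ be the mixture of the density of $U^*$ and the constant density $1$, with weight $1/n$ on the latter. This is a strictly positive copula density. The bootstrap $p$-value is $p^B=p(P_{n,\hat c})$. It can be computed to any accuracy by simulating panels of $n$ units from $\hat c$.

\begin{theorem}\label{thm:boot}
Let Assumptions \ref{ass:iid} and \ref{ass:cop} and condition \eqref{eq:K} hold. For any sequence of marginals,
\[
E\sup_S|p^B-p^o|~\le~E\|P_{n,\hat c}-P_{n,c}\|~\to~0 .
\]
In particular, $p^B$ is uniformly asymptotically exact.
\end{theorem}

\subsection{Permutations}

Let $\pi_1,\dots,\pi_n$ be independent uniform permutations of $[T]$, independent of the data, and let $\X^\pi=\{X_{i,\pi_i(t)}\}$. The permutation distribution $R_n^\pi$ is the conditional law of the word of $\X^\pi$ given $\X$. The plain permutation $p$-value is $p^\pi=p(R^\pi_n)$. Let $\bar c$ be the average of $c$ over the $T!$ orderings of its arguments. It inherits Assumption \ref{ass:cop} from $c$.

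To treat size and power together, we allow any marginals that merge in total variation:
\begin{equation}\label{eq:merge}
\max_{s,t\in[T]}\|F_s-F_t\|~\to~0 .
\end{equation}
This includes $H_0$. No rate is imposed, so it also includes root-$n$ alternatives, sparse mixtures, and alternatives that approach $H_0$ arbitrarily slowly.

\begin{theorem}\label{thm:perm}
Under Assumptions \ref{ass:iid} and \ref{ass:cop} and condition \eqref{eq:merge},
\begin{equation}\label{eq:perm}
\sup_{f:\W\to[0,1]}E\Big|\int f\,dR_n^\pi-\int f\,dP_{n,\bar c}\Big|\to0
\qquad\text{and}\qquad
\sup_SE\big|p^\pi-p(P_{n,\bar c})\big|\to0 .
\end{equation}
\end{theorem}

Here the supremum cannot be moved inside the expectation. The law $R_n^\pi$ charges at most $(T!)^n$ words, an exponentially small fraction of $\W$, so it is far from $P_{n,\bar c}$ in total variation. The theorem says that no function of the word chosen in advance can tell the two laws apart.

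Let $\beta_\alpha(c)$ be the power of the most powerful level-$\alpha$ test of $\Gamma_{\bar c}$ against $\Gamma_c$.

\begin{theorem}\label{thm:plain}
Let Assumptions \ref{ass:iid} and \ref{ass:cop} hold, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $T=2$ and \eqref{eq:merge} holds, then $\sup_SE|p^\pi-p^o|\to0$. In particular, $p^\pi$ is uniformly asymptotically exact.
\item[(b)] For any $T$, under $H_0$, $\sup_SP(p^\pi\le\alpha)\to\beta_\alpha(c)$. The limit equals $\alpha$ if $\Sigma_c=\Sigma_{\bar c}$ and exceeds $\alpha$ otherwise.
\end{enumerate}
\end{theorem}

Part (a) rests on the observation of \citet{BBR} that swapping two periods only changes the sign of a contrast, so that $\Sigma_c=\Sigma_{\bar c}$. Theorems \ref{thm:limit} and \ref{thm:perm} turn this identity of covariances into a statement about every rank statistic. For $T\ge3$ the identity fails whenever $\operatorname{var}(g(U_{i,s})-g(U_{i,t}))$ varies with the pair $s\ne t$ for some $g$. This happens in any stationary Gaussian first-order autoregression with a nonzero coefficient.

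\begin{remark}[Ranks matter]
Part (a) fails for general functions of the two cross-sections. Take uniform marginals and an asymmetric $c$. There are bounded mean-zero functions $g,h$ for which $D_n=n^{-1/2}\sum_i(g(X_{i,1})-g(X_{i,2}))$ and $H_n=n^{-1/2}\sum_i(h(X_{i,1})+h(X_{i,2}))$ are positively correlated. Permutations leave $H_n$ fixed, so the critical value for $D_n\operatorname{sign}(H_n)$ tends to the $(1-\alpha)$-quantile $z$ of the normal limit of $D_n$. The rejection probability tends to $2\lim P(D_n>z,H_n>0)>\alpha$.
\end{remark}

\subsection{Studentized permutations}

For general $T$, we permute the bootstrap $p$-value. Write it as $p^B(\X,V)$, let $V'$ be a new independent uniform variable, and define
\[
\bar p^{\,\pi}~=~P\big(p^B(\X^\pi,V')\le p^B(\X,V)~\big|~\X,V\big).
\]
The estimate $\hat c$ is recomputed from each permuted panel. We say that the panel is \emph{time exchangeable} if the law of $(X_{i,1},\dots,X_{i,T})$ is invariant under permutations of the periods.

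\begin{theorem}\label{thm:stud}
Let $T\ge2$ and let Assumption \ref{ass:iid} hold.
\begin{enumerate}
\item[(a)] If the panel is time exchangeable, then $P(\bar p^{\,\pi}\le\alpha)=\alpha$ for every $n$, $K_n$, $S$ and $\alpha$.
\item[(b)] Under Assumption \ref{ass:cop} and conditions \eqref{eq:K} and \eqref{eq:merge}, $\sup_SE|\bar p^{\,\pi}-p^o|\to0$. In particular, $\bar p^{\,\pi}$ is uniformly asymptotically exact.
\end{enumerate}
\end{theorem}

\subsection{The role of square integrability}

Let $\mathcal C$ be the class of bivariate copula densities that are positive a.e.\ and belong to $L^q$ for every $q<2$. Its members satisfy Assumption \ref{ass:cop}(b) but may just miss part (a).

\begin{theorem}\label{thm:sharp}
Let $T=2$, let Assumption \ref{ass:iid} hold, and let both marginals be uniform.
\begin{enumerate}
\item[(a)] For each $\alpha\in(0,1)$, there are $c\in\mathcal C$ and a rank statistic, depending only on a fixed number of initial letters of $W$, such that $\limsup_nP(p^\pi\le\alpha)=1$.
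\item[(b)] Let $S=1\{W_1\ne W_2\}$, and let $\hat p_n$ be any sequence of $[0,1]$-valued functions of $(\X,V)$. There is $c\in\mathcal C$ such that $\limsup_nE|\hat p_n-p^o|>0$.
\end{enumerate}
\end{theorem}

\section{Power analysis}\label{sec:power}

Theorems \ref{thm:boot}, \ref{thm:plain}(a) and \ref{thm:stud}(b) already compare our $p$-values with the oracle under alternatives. The next result compares them with the classical $p$-value $p(Q_n)$ applied to independent samples. We say that a $p$-value \emph{detects} a sequence of marginals if it tends to zero in probability along that sequence.

\begin{theorem}\label{thm:power}
Let Assumptions \ref{ass:iid} and \ref{ass:cop} and condition \eqref{eq:K} hold. Fix any sequence of rank statistics and any sequence of marginals. Then $p^B$ detects these marginals in the panel if and only if $p(Q_n)$ detects them in $T$ independent samples of size $n$. Under \eqref{eq:merge}, the same is true of $\bar p^{\,\pi}$ and $p^\pi$.
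\end{theorem}

One might hope to avoid studentization when $T\ge3$ by choosing the statistic well. Our last result shows what this costs. Let $b$ be a bounded function on $[0,1]$ with $\int b=0$, and let $a\in\mathbb R^T$ satisfy $\sum_ta_t=0$. Consider the two local alternatives in which all observations are independent and
\begin{equation}\label{eq:local}
X_{i,t}\text{ has density }1\pm a_tb(x)/\sqrt n\text{ on }[0,1].
\end{equation}
Thus $b$ is the shape of the departure and $a$ is its time profile. Let $\beta_n^\pm$ be the corresponding values of $P(p^\pi\le\alpha)$.

\begin{theorem}\label{thm:nogo}
Let $T\ge3$ and $\alpha\in(0,1)$. Suppose that a sequence of rank statistics satisfies $P(p^\pi\le\alpha)\to\alpha$ under $H_0$ for every copula density that is bounded and bounded away from zero. Then $(\beta_n^++\beta_n^-)/2\to\alpha$ for every $a$ and $b$ as above.
\end{theorem}

Any gain in power against an increasing trend, for example, is then offset by an equal loss against the decreasing one. The studentized test has no such defect, because it matches the oracle for every statistic, including the usual two-sided ones.

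\section{Conclusions}\label{sec:concl}

Under an integrability and an irreducibility condition on the copula density, the free choice of rank statistic survives the loss of exchangeability. With two periods, ordinary time permutations suffice. With three or more, an asymptotically exact time-permutation test with two-sided local power needs more than a rank statistic, and one bootstrap step supplies what is missing for all statistics at once.

The results have limits. They concern scalar continuous observations and a fixed number of periods. Apart from Theorem \ref{thm:stud}(a) they are asymptotic, and we offer no simulation evidence on their accuracy. We have shown that the integrability exponent is sharp only for $T=2$.

\appendix
\section{Proofs}

We first fix notation and collect standard facts. The proofs of the theorems follow, and the auxiliary lemmas come last.

\medskip\noindent\emph{Broken samples.} The broken sample of a panel is the list of its $T$ cross-sections, each taken as an unordered multiset. For a real, possibly signed $g\in L^1([0,1]^T)$, let $g^{*m}$ be the image of the measure $g^{\otimes m}$ under the map from a panel of $m$ units to its broken sample. Merging samples period by period defines a commutative convolution with $\|\mu*\nu\|\le\|\mu\|\|\nu\|$, and $g^{*m}$ is the $m$th power of $g^{*1}$. The multinomial formula therefore applies to these powers. The word is a function of the broken sample, so $\|P_{n,g}-P_{n,g'}\|\le\|g^{*n}-g'^{*n}\|$ for copula densities $g,g'$.

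\medskip\noindent\emph{Checkerboards.} Given $K\ge2$, the \emph{cells} are the intervals $((k-1)/K,k/K]$. A \emph{step function} is constant on each cell, and a \emph{checkerboard} is constant on each product of cells. Let $\mathcal A_K$ average a function over these products. It commutes with $h\mapsto h_A$, contracts each $L^q$, and converges strongly to the identity for $q<\infty$. Hence
\[
c^{[K]}~=~(1-1/K)\,\mathcal A_Kc+1/K
\]
is a strictly positive checkerboard copula density, and $\|c^{[K]}-c\|_*\to0$ as $K\to\infty$.

\medskip\noindent\emph{Gaussian measures.} Define $\Hc^+$, $\Sigma_c^+$, $\Gamma_c^+$ and $\Lambda_c^+$ like $\Hc$, $\Sigma_c$, $\Gamma_c$ and $\Lambda_c$, but without the restriction $\sum_tg_t=0$. The operator $\Sigma_c^+-I$ has zero diagonal blocks and off-diagonal kernels $c_{\{s,t\}}-1\in L^2$, so it is Hilbert--Schmidt. By Lemma \ref{lem:gap}, $\Sigma_c^+$ is bounded below. The Feldman--H\'ajek theorem then shows that $\Gamma_c^+$ and $\Gamma_1^+$ are equivalent \citep{Bo}, and so are their marginals $\Gamma_c$ and $\Gamma_1$. Also $\Sigma^+_{c^{[K]}}\to\Sigma_c^+$ in Hilbert--Schmidt norm. The Gaussian formula for relative entropy and Pinsker's inequality give
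\begin{equation}\label{eq:gauss}
\Lambda^+_{c^{[K]}}\to\Lambda^+_c\ \text{ in }L^1(\Gamma_1^+),\qquad \Lambda_{c^{[K]}}\to\Lambda_c\ \text{ in }L^1(\Gamma_1).
\end{equation}

\medskip\noindent\emph{Three facts.}
\begin{enumerate}
\item[(F1)] Let $M_n$ be a sum of $n$ i.i.d.\ bounded vectors, the differences of whose support points generate a lattice of rank $D$ and covolume $v$. Let $\varphi$ be the centered normal density on its span with the covariance of one summand. Then $n^{D/2}P(M_n=x)-v\,\varphi((x-EM_n)/\sqrt n)\to0$, uniformly over the coset that contains $M_n$ \citep[Section 22]{BR}.
\item[(F2)] Suppose that $L_n\ge0$, $EL_n=1$ and $L_n=\lambda(Y_n)+o_p(1)$, where $Y_n\Rightarrow Y$, $\lambda$ is continuous and $E\lambda(Y)=1$. Then $L_n$ is uniformly integrable. Hence $E|L_n-\tilde\lambda(Y_n)|\to E|\lambda(Y)-\tilde\lambda(Y)|$ for each bounded continuous $\tilde\lambda$.
\item[(F3)] Let $W$ be uniform on $\W$ or on $[T]^N$. Let $e_j:[T]\to\mathbb R$ be uniformly bounded random functions, independent of $W$, with $\sum_te_j(t)=0$ and with only $O_p(\sqrt n)$ of them nonzero. Then $n^{-1/2}\sum_je_j(W_j)=o_p(1)$. Indeed, given the $e_j$, the terms have mean zero and pairwise covariances $O(1/N)$.
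\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\underline{Part (a).} By Lemma \ref{lem:one}, the weak convergence holds for the pair $(c^{[K]},c'^{[K]})$. By Lemma \ref{lem:approx},
\[
\limsup_n\int|L_{n,c}-L_{n,c^{[K]}}|\,dQ_n~\le~C\|c-c^{[K]}\|_*,
\]
and likewise for $c'$. Letting $K\to\infty$ and using \eqref{eq:gauss} proves the weak convergence for $(c,c')$. The limits have mean one, so the likelihood ratios are uniformly integrable and their $L^1$ distance converges. The limits are also positive, so Le Cam's first lemma gives mutual contiguity. The same argument applies to $dc^{*n}/d1^{*n}$, with limit $\Lambda_c^+$. We record for later use that
\begin{equation}\label{eq:contig}
c^{*n}\text{ and }1^{*n}\text{ are mutually contiguous.}
\end{equation}

\noindent\underline{Part (b).} By Lemma \ref{lem:approx} and the triangle inequality, for every copula density $g$ and all $n\ge m_K$,
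\begin{equation}\label{eq:cont}
\|P_{n,g}-P_{n,c}\|~\le~C\|g-c\|_*+2C\|c-c^{[K]}\|_* .
\end{equation}
Take $g=c_n$, and let first $n$ and then $K$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
The ranks $r_{i,t}$ are those of the $U_{i,t}$. Let $\Delta_n$ be the supremum distance between the empirical and true distribution functions of $U_i$. It is $O_p(n^{-1/2})$ uniformly over copulas, since orthants form a Vapnik--Chervonenkis class. We have $|(r_{i,t}-\xi_t)/n-U_{i,t}|\le\Delta_n+1/n$, and a copula is $1$-Lipschitz in each argument. So the distribution function of $((r_{I,t}-\xi_t)/n)_{t\in[T]}$ is within $(T+1)(\Delta_n+1/n)$ of the copula. Taking differences over products of cells gives, uniformly over copulas,
\begin{equation}\label{eq:chat}
\|\hat c-\mathcal A_{K_n}c\|_*~\le~2^T\|\hat c-\mathcal A_{K_n}c\|_\infty~=~O_p(K_n^Tn^{-1/2})~=~o_p(1).
\end{equation}
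Thus $\|\hat c-c\|_*=o_p(1)$. Now apply \eqref{eq:cont} with $g=\hat c$, bounded convergence, and \eqref{eq:ptv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perm}]
\underline{Step 1.} We identify the copula of the permuted panel. Apply $T^{-1}\sum_tF_t$ to all observations, which a.s.\ preserves their order. Period $t$ now has a distribution function $H_t$ on $[0,1]$ with a density $h_t\le T$, and $\sum_th_t=T$. By \eqref{eq:merge}, $h_t\to1$ in $L^1$. The joint density of the periods in $A$ is $\mathcal U_nc_A$, where
\[
(\mathcal U_ng)(y)~=~g\big((H_t(y_t))_{t\in A}\big)\prod_{t\in A}h_t(y_t).
\]
For $q=|A|/(|A|-1)$, a change of variables shows that $\mathcal U_n$ has norm at most $T$ on $L^q$. Also $\mathcal U_ng\to g$ in $L^q$ for continuous $g$, and hence for all $g\in L^q$. So the joint density converges to $c$ in $\|\cdot\|_*$. The units of $\X^\pi$ are i.i.d.\ from its symmetrization $\bar c_n$. This density has uniform marginals and satisfies
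\begin{equation}\label{eq:cbar}
\|\bar c_n-\bar c\|_*\to0 .
\end{equation}
Since $E\int f\,dR_n^\pi=\int f\,dP_{n,\bar c_n}$, Theorem \ref{thm:limit}(b) reduces the first claim to showing that $\operatorname{var}(\int f\,dR_n^\pi)\to0$ uniformly in $f$.

\underline{Step 2.} Let $\pi'$ be an independent copy of $\pi$, and in this step let $W,W'$ be the words of $\X^\pi,\X^{\pi'}$. The variance in question equals $\operatorname{cov}(f(W),f(W'))$. The observation of unit $i$ that is in period $t$ of $\X^\pi$ is in period $\sigma_i(t)$ of $\X^{\pi'}$, where $\sigma_i=(\pi_i')^{-1}\pi_i$. The $\sigma_i$ are i.i.d.\ uniform and independent of $\X^\pi$. This is the setting of Lemma \ref{lem:two}, with $\bar c_n$ in place of a checkerboard.

Group the units by the value of $\sigma_i$. Given the $\sigma_i$, the pair $(W,W')$ is a function of the $T!$ independent broken samples of these groups. All group sizes tend to infinity in probability. By Lemma \ref{lem:approx}, applied to $\bar c$, replacing $\bar c_n$ by $\bar c^{[K]}$ changes the law of $(W,W')$ by at most $T!\,C\|\bar c-\bar c^{[K]}\|_*+o(1)$ in total variation. Lemma \ref{lem:two} applies to $\bar c^{[K]}$. Letting $K\to\infty$ proves the first claim.

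\underline{Step 3.} Fix $\varepsilon>0$ and $S$. The sets $\{S>x\}$ and $\{S\ge x\}$, $x\in[-\infty,\infty]$, are nested. We can choose $O(1/\varepsilon)$ of them so that each of the others lies between two chosen sets whose $P_{n,\bar c}$-probabilities differ by at most $\varepsilon$. Apply the first claim to the indicators of the chosen sets. The expected largest discrepancy between $R_n^\pi$ and $P_{n,\bar c}$ over the whole family is then at most $\varepsilon+o(1)$, uniformly in $S$. By \eqref{eq:p}, this bounds $E|p^\pi-p(P_{n,\bar c})|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
\underline{Part (a).} For $T=2$ a contrast has the form $(g,-g)$, and the variance of $g(U_{i,1})-g(U_{i,2})$ is the same under $c$ and $\bar c$. So $\Gamma_c=\Gamma_{\bar c}$, and Theorem \ref{thm:limit}(a) gives $\|P_{n,c}-P_{n,\bar c}\|\to0$. The claim follows from \eqref{eq:ptv} and Theorem \ref{thm:perm}.

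\noindent\underline{Part (b).} The most powerful level-$\alpha$ test of $P_{n,\bar c}$ against $P_{n,c}$ has power
\[
\beta_{n,\alpha}~=~\min_{0\le x\le1/\alpha}\Big\{x\alpha+\int(L_{n,c}-xL_{n,\bar c})_+\,dQ_n\Big\}.
\]
The integral is $1$-Lipschitz in $x$. Theorem \ref{thm:limit}(a) and uniform integrability therefore give $\beta_{n,\alpha}\to\beta_\alpha(c)$. By the Neyman--Pearson lemma, $\sup_SP(p(P_{n,\bar c})\le\alpha)=\beta_{n,\alpha}$, with the supremum attained by the likelihood ratio. By Theorem \ref{thm:perm}, for small $\varepsilon>0$,
\[
\beta_{n,\alpha-\varepsilon}-o(1)~\le~\sup_SP(p^\pi\le\alpha)~\le~\beta_{n,\alpha+\varepsilon}+o(1).
\]
The function $\alpha\mapsto\beta_\alpha(c)$ is concave, hence continuous on $(0,1)$, and this proves the convergence. The power of a most powerful test exceeds its level unless the two laws coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stud}]
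\underline{Part (a).} Condition on the unordered set of observations of each unit. Under time exchangeability, $(\X,V)$ and $(\X^\pi,V')$ are then i.i.d. Since $\hat c>0$, the law $P_{n,\hat c}$ charges every word, so $p^B$ has a continuous conditional distribution. Thus $\bar p^{\,\pi}$ is a probability integral transform and is exactly uniform.

\noindent\underline{Part (b).} Let $\hat c^\pi$ be the estimate computed from $\X^\pi$, whose copula density is $\bar c_n$. By \eqref{eq:chat} and \eqref{eq:cbar}, $\|\hat c^\pi-\bar c\|_*=o_p(1)$. Let $\tilde p$ be the $p$-value \eqref{eq:p} with reference law $P_{n,\bar c}$, evaluated at $(\X^\pi,V')$. By \eqref{eq:ptv} and \eqref{eq:cont},
\begin{equation}\label{eq:tilde}
\sup_S\big|p^B(\X^\pi,V')-\tilde p\big|~=~o_p(1).
\end{equation}
For each $x\in[0,1]$, we have $P(\tilde p\le x\mid\X)=\int f_x\,dR_n^\pi$ for a function $f_x:\W\to[0,1]$ with $\int f_x\,dP_{n,\bar c}=x$. Theorem \ref{thm:perm} and monotonicity in $x$ show that this conditional distribution function converges uniformly to the identity, in mean and uniformly in $S$. By \eqref{eq:tilde}, so does that of $p^B(\X^\pi,V')$. Evaluating the latter at $p^B(\X,V)$ gives $\sup_SE|\bar p^{\,\pi}-p^B|\to0$. Theorem \ref{thm:boot} completes the proof.
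\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For $j\ge0$, let $x_j=2^{-j^2}$ and $J_j=(x_{j+1},x_j]$. Let $\iota_j$ be the increasing affine map of $J_j$ onto $(0,1]$, and let $\eta=2^{-j}$ on $J_j$. Let $d_j$ be either the constant $1$ or the \emph{shift}. The shift is the checkerboard copula density with $2^j$ cells under which the second coordinate lies one cell above the first, modulo $2^j$. Define
\[
c(u,v)~=~\frac{\eta(u)\eta(v)}{\int\eta}+\sum_{j\ge0}\frac{1-2^{-j}}{|J_j|}\,d_j(\iota_ju,\iota_jv)\,1\{u,v\in J_j\}.
\]
This is a positive copula density. It belongs to $\mathcal C$, because $\sum_j2^{jq}|J_j|^{2-q}<\infty$ for $q<2$. View $c$ as a mixture, and let $\ell$ be the number of units drawn from the $j$th term of the sum. If $n\le j/x_j$, the other terms put on average at most $2n(2^{-j}x_j+x_{j+1})\to0$ observations in $(0,x_j]$. With probability tending to one, the word therefore starts with the $2\ell$ letters of these units.

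\noindent\underline{Part (a).} Let every $d_j$ be the shift, and take $n=j/x_j$ with $j\to\infty$. With probability tending to one, $j/2\le\ell\le2j$, no two of these units use a common cell, and none wraps around. The word then starts with $1212\cdots12$, and each pair $12$ comes from one unit. Fix $m$ with $2^{-m}\le\alpha$, and let $S$ indicate that the word starts with $m$ such pairs. On this event $S=1$ and $p^\pi\le2^{-m}$.

\noindent\underline{Part (b).} Choose the $d_j$ by independent fair coins, and take $n=1/x_j$, so that $\ell$ is asymptotically Poisson with mean one. Compare the two values of $d_j$ with all other coins fixed. Given $\ell=0$, the data have the same law under both. Given $\ell\ge1$, the probability of $S=1$ tends to $1$ under the shift and to $\ell/(2\ell-1)$ under the constant. The two values of $P(S=1)$ thus differ by at least some $\delta>0$ for all large $j$, uniformly in the other coins.

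By \eqref{eq:p}, the two oracle $p$-values differ by at least $\delta\min(V,1-V)$ at every sample point. The two risks $E|\hat p_n-p^o|$ therefore sum to at least $\delta P(\ell=0)/4$. So the risk, averaged over the coins, does not tend to zero. By bounded convergence, it fails to tend to zero for some realization of the coins.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
We can write $p(R)$ as the $R\otimes\mathrm{Leb}$-measure of a subset of $\W\times[0,1]$ that depends on $(S,W,V)$ but not on $R$. By Theorem \ref{thm:limit}(a), the laws $P_{n,c}$, $P_{n,\bar c}$ and $Q_n$ are mutually contiguous. Hence, if one of $p^o$, $p(P_{n,\bar c})$ and $p(Q_n)$ tends to zero in probability in the panel, all three do.

Whatever the marginals, $W$ is a function of the broken sample of $U_1,\dots,U_n$, because $X_{i,t}=F_t^{-1}(U_{i,t})$ a.s. By \eqref{eq:contig}, $p(Q_n)$ tends to zero under the copula $c$ if and only if it does so under independence. Theorems \ref{thm:boot}, \ref{thm:perm} and \ref{thm:stud}(b) finish the proof.
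\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nogo}]
Replacing $b$ by its cell averages $b'$ changes the law of the data by $O(\|b-b'\|_2)$ in Hellinger distance, uniformly in large $n$. We may thus assume that $b$ is a step function, and after rescaling that $\|b\|_2=1$ and $a\ne0$. Since $T\ge3$, there are orthonormal vectors $e_1=a/|a|$ and $e_2$ in $\mathbb R^T$ whose coordinates sum to zero. In the notation of Lemma \ref{lem:one}, let $Y_n=(Z_n(e_1b),Z_n(e_2b))$.

\underline{Step 1.} Let $\phi_n(W)=P(p(Q_n)\le\alpha\mid W)$. In every model used below, $\bar c=1$, condition \eqref{eq:merge} holds, and the law of $W$ is contiguous to $Q_n$. Since $p(Q_n)$ is uniform under $Q_n$, Theorem \ref{thm:perm} gives $P(p^\pi\le\alpha)=E\phi_n(W)+o(1)$ in these models. Every subsequence has a further subsequence along which $(\phi_n(W),Y_n)\Rightarrow(\phi^*,Y)$ under $Q_n$, with $Y\sim N(0,I_2)$. We work along it and put $\phi(y)=E[\phi^*\mid Y=y]$.

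\underline{Step 2.} Let $B$ be a small symmetric $2\times2$ matrix with trace zero. Put $\tilde B=\sum_{j,k}B_{jk}e_je_k'$ and $\theta_{st}=\tilde B_{st}-(\tilde B_{ss}+\tilde B_{tt})/2$. The matrix $\theta$ has zero diagonal, and its entries sum to $-T\operatorname{tr}B=0$. It has the same quadratic form as $\tilde B$ on vectors whose coordinates sum to zero. Hence
\[
c(u)~=~1+\sum_{s<t}\theta_{st}\,b(u_s)b(u_t)
\]
is a strictly positive checkerboard copula density with $\bar c=1$, and for $g\in\Hc$,
\[
\langle g,\Sigma_cg\rangle~=~\|g\|^2+\sum_{j,k}B_{jk}\langle g,e_jb\rangle\langle g,e_kb\rangle .
\]
By Lemma \ref{lem:one}, $L_{n,c}$ equals, up to $o_p(1)$, the ratio of the $N(0,I_2+B)$ and $N(0,I_2)$ densities at $Y_n$. The hypothesis of the theorem and (F2) give $\int\phi\,dN(0,I_2+B)=\alpha$. Lemma \ref{lem:hardy} now shows that $\phi(y)+\phi(-y)=2\alpha$ a.e.

\underline{Step 3.} By a Taylor expansion and Lemma \ref{lem:one}, the likelihood ratio of \eqref{eq:local} against uniform data is $\exp(\pm|a|Y_{n,1}-|a|^2/2)+o_p(1)$. By (F2), $\beta_n^\pm\to E\phi(Y\pm\mu)$ with $\mu=(|a|,0)$. Since $Y$ is symmetric, the two limits sum to $2\alpha$.
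\end{proof}

\begin{lemma}\label{lem:perturb}
There are constants $a_T,b_T>0$ such that, if all one-dimensional marginals of $h$ vanish and $\|h\|_*\le a_T$, then $\|(1+h)^{*m}-1^{*m}\|\le b_T\|h\|_*$ for all $m$. The function $1+h$ need not be nonnegative.
\end{lemma}

\begin{proof}
\underline{Step 1.} Suppose first that $h$ depends only on the coordinates in a set $A$ of size $k\ge2$, and integrates to zero in each of them. Let $q=k/(k-1)$. By the binomial formula,
\[
\|(1+h)^{*m}-1^{*m}\|~\le~\sum_{j=1}^m\binom mj\big\|h^{*j}*1^{*(m-j)}\big\| .
\]
Define an operator $\mathcal T$ from functions of a $j\times k$ array to functions of an $m\times k$ array as follows. Center the function in each of its $jk$ variables, view it as a function of the first $j$ rows, and average over separate permutations of each column. The $j$th norm above is at most $\|\mathcal Th^{\otimes j}\|_1$.

On $L^1$, the operator $\mathcal T$ has norm at most $2^{jk}$. For $H\in L^2$, group the permutations by the set of $j$ rows used in each column. Then $\mathcal TH$ is an average of $\binom mj^k$ functions, each of norm at most $\|H\|_2$. They are orthogonal, because they depend on different sets of variables and are centered in each. So $\mathcal T$ has norm at most $\binom mj^{-k/2}$ on $L^2$. The Riesz--Thorin theorem, with weight $2/k$ on $L^2$, bounds its norm on $L^q$ by $2^{j(k-2)}\binom mj^{-1}$. The binomial coefficients cancel, and
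\begin{equation}\label{eq:geom}
\|(1+h)^{*m}-1^{*m}\|~\le~\sum_{j\ge1}\big(2^{k-2}\|h\|_q\big)^j .
\end{equation}

\underline{Step 2.} In general, use the Hoeffding decomposition $h=\sum_{|A|\ge2}h^A$, where $h^A$ is $h_A$ centered in each coordinate of $A$. Centering multiplies $L^q$ norms by at most $2^{|A|}$. With $M$ the number of these sets, $1+h=M^{-1}\sum_A(1+Mh^A)$. Thus $(1+h)^{*m}$ is a convex combination of convolution products of the measures $(1+Mh^A)^{*m_A}$, with $\sum_Am_A=m$. Put $x=4^TM\|h\|_*$. If $x\le1/2$, then \eqref{eq:geom} shows that each factor is within $2x$ of $1^{*m_A}$. Each product is therefore within $(1+2x)^M-1$ of $1^{*m}$.
\end{proof}

\begin{lemma}\label{lem:gap}
Under Assumption \ref{ass:cop}, $\Sigma_c^+$ is bounded below by a positive multiple of the identity. Moreover, there is $\kappa\in(0,1]$ such that every product $f(u)=\prod_tf_t(u_t)$ with $|f_t|=1$ satisfies
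\begin{equation}\label{eq:gap}
\int|f-1|^2c~\ge~\kappa\int|f-1|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $g\in\Hc^+$ and $\sum_tg_t(U_{i,t})=0$ a.s. Assumption \ref{ass:cop}(b) makes $e^{\mathrm i\theta g_t}$ constant for every real $\theta$, so $g=0$. Thus $\Sigma_c^+$ is injective. It is also nonnegative and a compact perturbation of the identity. Hence $\Sigma_c^+\ge\kappa_0I$ for some $\kappa_0\in(0,1]$.

Suppose that \eqref{eq:gap} fails. Then there is a sequence of products $f$, not a.e.\ equal to one, with $\int|f-1|^2c=o(\int|f-1|^2)$. In particular $\int fc\to1$. Pass to a subsequence along which each $f_t$ has a weak-$*$ limit $f_t^\infty$ in $L^\infty$. Linear combinations of product functions are dense in $L^1$, so $\int c\prod_tf_t^\infty=1$. Since $|f_t^\infty|\le1$, this forces $\prod_tf_t^\infty(U_{i,t})=1$ a.s.\ and $|f_t^\infty|=1$. By Assumption \ref{ass:cop}(b) the limits are constants, and so the convergence also holds in $L^2$.

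After rotating the factors, we can write $f=\prod_{t=0}^T(1+g_t)$, where all factors have modulus one, $g_0$ is a constant, and $\int(1+g_t)\ge0$ for $t\ge1$. Then $\rho^2=\sum_{t=0}^T\|g_t\|_2^2$ is positive and tends to zero, and $\int g_t=-\|g_t\|_2^2/2$ for $t\ge1$. Telescoping gives
\[
|f-1|\le\sum_t|g_t|,\qquad\Big|f-1-\sum_tg_t\Big|\le\sum_{s<t}|g_sg_t| .
\]
The first bound yields $\int|f-1|^2\le(T+1)\rho^2$. For $1\le s<t$ and any $M$, the Cauchy--Schwarz inequality and $|g_t|\le2$ give
\[
\int|g_sg_t|^2c~\le~M\rho^4+4\rho^2\big\|c_{\{s,t\}}1\{c_{\{s,t\}}>M\}\big\|_2 .
\]
As $M$ is arbitrary, the left side is $o(\rho^2)$. For $s=0$ it is at most $\rho^4$. Hence $f-1=g_0+\sum_{t\ge1}(g_t-\int g_t)+o(\rho)$ in $L^2(c)$. Applying the lower bound on $\Sigma_c^+$ to real and imaginary parts gives $\int|f-1|^2c\ge(\kappa_0-o(1))\rho^2$, a contradiction.
\end{proof}

The next lemma is a standard type of estimate for signed convolution powers (compare \citealp{DS}). We include its short proof.

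\begin{lemma}\label{lem:signed}
Let $\nu$ be a finitely supported real function on $\mathbb Z^D$ that sums to one. Suppose that its Fourier transform satisfies $|\hat\nu(\theta)|\le e^{-\delta|\theta|^2}$ on $[-\pi,\pi]^D$ for some $\delta>0$. Then its convolution powers $\nu_m$ satisfy $\sum_x|\nu_m(x)|\to1$.
\end{lemma}

\begin{proof}
Let $\mu=\sum_xx\nu(x)$ and $\psi(\theta)=e^{-\mathrm i\theta'\mu}\hat\nu(\theta)$. Then $\psi(\theta)=1-\theta'\Omega\theta/2+O(|\theta|^3)$ for a real matrix $\Omega\ge2\delta I$. Put $y=(x-m\mu)/\sqrt m$. By Fourier inversion and dominated convergence, $m^{D/2}\nu_m(x)$ differs from the $N(0,\Omega)$ density at $y$ by $o(1)$, uniformly in $x$.

The gradient of $\psi$ is $O(|\theta|)$ and its higher derivatives are bounded. So each derivative of $\psi^m$ of order $k$ is $O(m^{k/2}e^{-\delta m|\theta|^2/2})$. Since $\psi^m(\theta)=\sum_x\nu_m(x)e^{\mathrm i\theta'(x-m\mu)}$, inverting these derivatives gives $m^{D/2}|\nu_m(x)|=O((1+|y|)^{-D-1})$. The Riemann sums of $m^{D/2}|\nu_m|$ therefore converge to the integral of the normal density.
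\end{proof}

\begin{lemma}\label{lem:approx}
Under Assumption \ref{ass:cop}, there is a constant $C$, not depending on $K$, and there are integers $m_K$ such that
\[
\big\|g^{*m}-(c^{[K]})^{*m}\big\|~\le~C\,\|g-c^{[K]}\|_*
\]
for all $K\ge2$, all $m\ge m_K$ and all copula densities $g$.
\end{lemma}

\begin{proof}
The idea is to split off a fraction $\gamma$ of serially independent units, with $\gamma$ not depending on $K$. The remainder may be signed, but its powers have norm close to one.

Let $\gamma=\kappa/2$ and $r=(c^{[K]}-\gamma)/(1-\gamma)$, so that $\int r=1$. Let $f$ be a product of step functions of modulus one. Then \eqref{eq:gap} holds with $c^{[K]}$ in place of $c$, and so $\int|f-1|^2r\ge\gamma\int|f-1|^2$. Apply this to $zf$, where $|z|=1$ and $z\int fr\ge0$. Since $|zf-1|^2=2-2\operatorname{Re}(zf)$, we obtain
\begin{equation}\label{eq:fourier}
\Big|\int fr\Big|~\le~1-\gamma\Big(1-\Big|\int f\Big|\Big).
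\end{equation}
Let $\nu$ be the signed law under $r$ of the vector $(1\{u_t\in\text{cell }k\})_{t\le T,\,k<K}$. Its Fourier transform at $\theta$ is $\int fr$, where $f_t=e^{\mathrm i\theta_{tk}}$ on cell $k$ and $\theta_{tK}=0$. On the cube $[-\pi,\pi]^{T(K-1)}$, the function $|\int f|=\prod_t|K^{-1}\sum_ke^{\mathrm i\theta_{tk}}|$ equals one only at zero, where it has a nondegenerate maximum. By \eqref{eq:fourier}, Lemma \ref{lem:signed} applies to $\nu$.

As $r$ is a checkerboard, $r^{*m}$ is a mixture over cell counts, with weights $\nu_m$, of the probability laws that place the points uniformly in their cells. Thus $\limsup_m\|r^{*m}\|\le1$.

Now let $h=g-c^{[K]}$, so that $g=(1-\gamma)r+\gamma(1+h/\gamma)$ and $c^{[K]}=(1-\gamma)r+\gamma$. If $\|h\|_*\le\gamma a_T$, the binomial formula and Lemma \ref{lem:perturb} give
\[
\big\|g^{*m}-(c^{[K]})^{*m}\big\|~\le~\frac{b_T\|h\|_*}{\gamma}\sum_{j=0}^m\binom mj(1-\gamma)^j\gamma^{m-j}\|r^{*j}\| .
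\]
The sum does not involve $g$, and it is at most $2$ for all large $m$. If $\|h\|_*>\gamma a_T$, use the trivial bound $2$. The lemma holds with $C=2\max(b_T,1/a_T)/\gamma$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $c$ be a strictly positive checkerboard copula density, and let the $U_{i,t}$ be independent and uniform, with word $W$. For vectors $g$ of step functions, in $\Hc^+$ and in $\Hc$ respectively, define
\[
G_n(g)=n^{-1/2}\sum_{i,t}g_t(U_{i,t}),\qquad Z_n(g)=n^{-1/2}\sum_{j=1}^Ng_{W_j}(j/N).
\]
Then $Z_n(g)=G_n(g)+o_p(1)$ for such $g\in\Hc$, and both vectors are asymptotically standard normal. Moreover,
\[
dc^{*n}/d1^{*n}=\Lambda_c^+(G_n)+o_p(1)\qquad\text{and}\qquad L_{n,c}=\Lambda_c(Z_n)+o_p(1).
\]
\end{lemma}

\begin{proof}
The operator $\Sigma_c^+$ is the identity on functions orthogonal to the step functions. So $\Lambda_c^+$ and $\Lambda_c$ are ratios of finite-dimensional normal densities, and the statement makes sense.

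The pooled order statistics $U_{(j)}$ are independent of $W$, and $G_n(g)=n^{-1/2}\sum_jg_{W_j}(U_{(j)})$. The points $U_{(j)}$ and $j/N$ lie in different cells for only $O_p(\sqrt n)$ indices. Fact (F3) gives $Z_n(g)=G_n(g)+o_p(1)$, and the central limit theorem applies to $G_n$.

Under both $c$ and $1$, the points are uniform in their cells given the cell counts of each period. So $dc^{*n}/d1^{*n}$ is the likelihood ratio of the counts. Under both laws, the counts are sums of i.i.d.\ vectors with the same support and the same mean. Fact (F1) gives the first expansion.

Split $G_n$ into its component in $\Hc$ and its component $G_n^0$ in the orthogonal space $\{g_1=\dots=g_T\}$. The latter is a function of the order statistics, and so is independent of $W$. The ratio $L_{n,c}$ is the conditional expectation of $dc^{*n}/d1^{*n}$ given $W$. By (F2), up to an arbitrarily small error in $L^1$, we may replace $dc^{*n}/d1^{*n}$ by $\tilde\lambda(Z_n,G_n^0)$, where $\tilde\lambda$ is a continuous, compactly supported approximation of $\Lambda_c^+$. Its conditional expectation is $\int\tilde\lambda(Z_n,x)\,d\Phi(x)+o(1)$, with $\Phi$ the standard normal law. Since $\int\Lambda_c^+(z,x)\,d\Phi(x)=\Lambda_c(z)$, the second expansion follows.
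\end{proof}

\begin{lemma}\label{lem:two}
Let $U_1,\dots,U_n$ be i.i.d.\ from a strictly positive checkerboard copula density that is symmetric in its arguments. Let $\sigma_1,\dots,\sigma_n$ be independent uniform permutations of $[T]$, independent of the $U_i$. If the $j$th smallest observation is $U_{i,t}$, put $W_j=t$ and $W_j'=\sigma_i(t)$. Then
\[
\sup_{f:\W\to[0,1]}\big|\operatorname{cov}(f(W),f(W'))\big|~\to~0 .
\]
\end{lemma}

\begin{proof}
\underline{Step 1.} We compare the true law of the order statistics and the two words with a reference law $\mathbb Q$. Under $\mathbb Q$ these three objects are independent, the order statistics are those of $N$ independent uniform variables, and each word has law $Q_n$. Let $M_{ktt'}$ count the observations in cell $k$ with labels $(t,t')$. Under both laws, given $M$, the labeled points are independent and uniform in their cells. So the likelihood ratio $L_n$ of the true law against $\mathbb Q$ is that of $M$.

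Under both laws, each entry of $M$ has mean $n/(KT)$. Also $M$ lies in one coset of the lattice $\mathbb L$ of integer arrays $x$ with $\sum_{k,t'}x_{ktt'}=0$ for all $t$ and $\sum_{k,t}x_{ktt'}=0$ for all $t'$. Put $G_n=(M-EM)/\sqrt n$.

Under the true law, $M$ is a sum of $n$ i.i.d.\ arrays. The differences of their support points generate $\mathbb L$. Indeed, they include the move of one labeled point between two cells, and the exchange of two values of $\sigma_i$, and the latter moves generate all integer $T\times T$ matrices with zero margins. So (F1) applies.

Under $\mathbb Q$, the probability of $M$ is proportional to $1/\prod M_{ktt'}!$ on the coset. By Stirling's formula, this is proportional to $\exp(-KT|G_n|^2/2+o(1))$ when $G_n$ is bounded. Each entry of $M$ has variance $O(n)$, so $G_n$ is tight, and this determines the normalizing constant. Hence $G_n$ is asymptotically isotropic normal on the span of $\mathbb L$ under $\mathbb Q$, and
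\[
L_n~=~\lambda(G_n)+o_p(1),
\]
where $\lambda$ is the ratio of the two limiting normal densities.

\underline{Step 2.} The span of $\mathbb L$ is the orthogonal sum of four subspaces. They consist of arrays that are (0) constant in both labels, (1) centered in $t$ and constant in $t'$, (2) constant in $t$ and centered in $t'$, and (3) centered in both. The true law of $M$ is invariant under separate permutations of the values of $t$ and of $t'$, because the copula is symmetric and $\sigma_i$ is uniform. Averaging over these permutations shows that the four components $G_n^0,\dots,G_n^3$ are uncorrelated. Thus $\lambda$ is a product $\lambda_0\lambda_1\lambda_2\lambda_3$ of normal density ratios, one for each component.

The component $G_n^0$ depends only on the order statistics. By (F3), under $\mathbb Q$ we may replace $U_{(j)}$ by $j/N$ in the other three components at a cost of $o_p(1)$. They become functions $Y(W)$, $Y'(W')$ and $J(W,W')$ of the words alone. The entries of $J$ are
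\[
n^{-1/2}\sum_{j:\,j/N\in\text{cell }k}\big(1\{W_j=t\}-1/T\big)\big(1\{W'_j=t'\}-1/T\big).
\]
Fix $\varepsilon>0$. Truncate each $\lambda_a$ at a high level and renormalize it, to get a bounded continuous $\tilde\lambda_a$ of mean one under the limiting reference law. By (F2), for a high enough level and uniformly over $f,g:\W\to[0,1]$,
\begin{equation}\label{eq:factor}
\big|Ef(W)g(W')-E_{\mathbb Q}\big[u(W)\,v(W')\,\tilde\lambda_3(J(W,W'))\big]\big|~\le~\varepsilon+o(1),
\end{equation}
where $u=f\,\tilde\lambda_1(Y)$ and $v=g\,\tilde\lambda_2(Y')$. Here $\tilde\lambda_0(G_n^0)$ has been integrated out, since it is independent of the words and its mean tends to one.

\underline{Step 3.} We remove $\tilde\lambda_3$ by the four-cycle argument familiar from quasi-random graphs \citep{CGW}. Let $\Psi=\tilde\lambda_3(J)-1$, and let $W^1,W^2,W^3,W^4$ be independent with law $Q_n$. Two applications of the Cauchy--Schwarz inequality give
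\begin{equation}\label{eq:box}
\big|E_{\mathbb Q}\,u(W)v(W')\Psi(W,W')\big|^4~\le~\|u\|_\infty^4\|v\|_\infty^4\;E\prod_{a\in\{1,2\}}\prod_{b\in\{3,4\}}\Psi(W^a,W^b).
\end{equation}
Each $W^a$ can be produced from a word with i.i.d.\ uniform letters by changing $O_p(\sqrt n)$ surplus letters chosen at random. By (F3), applied to one word at a time, this changes each $J(W^a,W^b)$ by $o_p(1)$. For words with i.i.d.\ letters, the four arrays $J(W^a,W^b)$ are sums of independent bounded terms. They are uncorrelated, because in any two of them some word occurs only once. So they converge jointly to four independent copies of the reference limit of $G_n^3$. The right side of \eqref{eq:box} therefore tends to zero, uniformly in $f$ and $g$.

By \eqref{eq:factor}, $Ef(W)g(W')$ is now within $\varepsilon+o(1)$ of $E_{\mathbb Q}u\cdot E_{\mathbb Q}v$. Taking $g=1$, and then $f=1$, shows that the two factors are within $\varepsilon+o(1)$ of $Ef(W)$ and $Eg(W')$. The covariance is thus at most $3\varepsilon+o(1)$ in absolute value, uniformly in $f$ and $g$.
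\end{proof}

\begin{lemma}\label{lem:hardy}
Let $\phi:\mathbb R^2\to[0,1]$ be measurable. Suppose that $\int\phi\,dN(0,I_2+B)=\alpha$ for all sufficiently small symmetric $B$ with trace zero. Then $\phi(y)+\phi(-y)=2\alpha$ a.e.
\end{lemma}

\begin{proof}
Let $\psi(y)=\phi(y)+\phi(-y)-2\alpha$ and $\beta(x)=E\psi(Y+x)$, with $Y\sim N(0,I_2)$. Put $z=x_1+\mathrm ix_2$. The operators $\sum_{j,k}B_{jk}\partial_j\partial_k$ with $\operatorname{tr}B=0$ are exactly the operators $w\partial_z^2+\bar w\partial_{\bar z}^2$ with $w\in\mathbb C$. Differentiate the identity $\int\psi\,dN(0,I_2+\tau B)=0$ repeatedly at $\tau=0$. By the heat equation, $(w\partial_z^2+\bar w\partial_{\bar z}^2)^m\beta(0)=0$ for all $w$ and all $m\ge0$. So $\partial_z^j\partial_{\bar z}^k\beta(0)=0$ when $j$ and $k$ are both even. This derivative also vanishes when $j+k$ is odd, because $\beta$ is even.

Define the complex Hermite polynomials by $e^{x'y-|x|^2/2}=\sum_{j,k}H_{jk}(y)z^j\bar z^k/(j!\,k!)$. They form an orthogonal basis of $L^2(N(0,I_2))$, with $\overline{H_{jk}}=H_{kj}$ and $E[\psi(Y)H_{jk}(Y)]=\partial_z^j\partial_{\bar z}^k\beta(0)$. The expansion of $\psi$ therefore contains only terms with $j$ and $k$ both odd.

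Let $\mathcal Fh(\xi)=(4\pi)^{-1}\int h(y)e^{-\mathrm i\xi'y/2}dy$. This unitary operator multiplies $H_{jk}(y)e^{-|y|^2/4}$ by $(-\mathrm i)^{j+k}$. A rotation by a right angle multiplies the same function by $\mathrm i^{\pm(j-k)}$. For odd $j$ and $k$ these two factors are negatives of each other. Thus, for $h=\psi e^{-|y|^2/4}$, the function $-\mathcal Fh$ is a rotation of $h$.

Both $h$ and $\mathcal Fh$ are then bounded by a multiple of $e^{-|y|^2/4}$. Hardy's uncertainty principle, in the multivariate form of \citet{SST}, states that such a function $h$ is a constant multiple of $e^{-|y|^2/4}$. So $\psi$ is constant, and the constant is $\beta(0)=0$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Bai and Hsing(2005)]{BH} Bai, Z. and T. Hsing (2005). The broken sample problem. \emph{Probability Theory and Related Fields} 131, 528--552.
\bibitem[Beran(1988)]{Be} Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{Journal of the American Statistical Association} 83, 687--697.
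\bibitem[Bhangale et~al.(2022)]{BKM} Bhangale, A., S. Khot and D. Minzer (2022). On approximability of satisfiable $k$-CSPs: I. \emph{Proceedings of the 54th ACM Symposium on Theory of Computing}.
\bibitem[Bhattacharya and Ranga Rao(1976)]{BR} Bhattacharya, R. N. and R. Ranga Rao (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\bibitem[Bogachev(1998)]{Bo} Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\bibitem[Bugni et~al.(2024)]{BBR} Bugni, F. A., J. Bunting and M. Ren (2024). Marginal homogeneity tests with panel data. arXiv:2408.15862.
\bibitem[Chung and Romano(2013)]{CR13} Chung, E. and J. P. Romano (2013). Exact and asymptotically robust permutation tests. \emph{Annals of Statistics} 41, 484--507.
\bibitem[Chung and Romano(2016)]{CR16} Chung, E. and J. P. Romano (2016). Multivariate and multiple permutation tests. \emph{Journal of Econometrics} 193, 76--91.
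\bibitem[Chung et~al.(1989)]{CGW} Chung, F. R. K., R. L. Graham and R. M. Wilson (1989). Quasi-random graphs. \emph{Combinatorica} 9, 345--362.
\bibitem[Cohen and Fogarty(2022)]{CF} Cohen, P. L. and C. B. Fogarty (2022). Gaussian prepivoting for finite population causal inference. \emph{Journal of the Royal Statistical Society, Series B} 84, 295--320.
\bibitem[Diaconis and Saloff-Coste(2014)]{DS} Diaconis, P. and L. Saloff-Coste (2014). Convolution powers of complex functions on $\mathbb Z$. \emph{Mathematische Nachrichten} 287, 1106--1130.
\bibitem[Ditzhaus and Gaigall(2022)]{DG} Ditzhaus, M. and D. Gaigall (2022). Testing marginal homogeneity in Hilbert spaces with applications to stock market returns. \emph{TEST} 31, 749--770.
\bibitem[Genest et~al.(2017)]{GNR} Genest, C., J. G. Ne\v{s}lehov\'a and B. R\'emillard (2017). Asymptotic behavior of the empirical multilinear copula process under broad conditions. \emph{Journal of Multivariate Analysis} 159, 82--110.
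\bibitem[Hang et~al.(2026)]{HTWW} Hang, D., Y. Tang, R. Wang and X. Wang (2026). Two-sample testing with hidden pairing: calibration and detection. arXiv:2612.23593.
\bibitem[Hoeffding(1952)]{Ho} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics} 23, 169--192.
\bibitem[Jiao et~al.(2025)]{JWX} Jiao, S., Y. Wu and J. Xu (2025). The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.
\bibitem[Konietschke and Pauly(2014)]{KP} Konietschke, F. and M. Pauly (2014). Bootstrapping and permuting paired $t$-test type statistics. \emph{Statistics and Computing} 24, 283--296.
\bibitem[Quessy and \'Ethier(2012)]{QE} Quessy, J.-F. and F. \'Ethier (2012). Cram\'er--von Mises and characteristic function tests for the two and $k$-sample problems with dependent data. \emph{Computational Statistics and Data Analysis} 56, 2097--2111.
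\bibitem[Romano(1990)]{Ro} Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. \emph{Journal of the American Statistical Association} 85, 686--692.
\bibitem[Roth and Sant'Anna(2023)]{RS} Roth, J. and P. H. C. Sant'Anna (2023). When is parallel trends sensitive to functional form? \emph{Econometrica} 91, 737--747.
\bibitem[Sitaram et~al.(1995)]{SST} Sitaram, A., M. Sundari and S. Thangavelu (1995). Uncertainty principles on certain Lie groups. \emph{Proceedings of the Indian Academy of Sciences (Mathematical Sciences)} 105, 135--151.
\bibitem[Wy{\l}upek(2023)]{Wy} Wy{\l}upek, G. (2023). A nonparametric test for paired data. \emph{Journal of Multivariate Analysis} 198, 105229.
\bibitem[Ye et~al.(2027)]{YQZ} Ye, D., Z. Qiu and J.-T. Zhang (2027). Marginal homogeneity tests for dependent repeated observations on separable metric spaces via maximum mean discrepancy. arXiv:2612.46642.
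\end{thebibliography}

\end{document}
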